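\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Prescribed-Time Control with Linear Decay under Convex Semialgebraic Uncertainty: A Necessary and Sufficient Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which uncertain systems $\dot x=A(t)x+B(t)u$ can be stabilized in a prescribed time by state feedback. The unknown pair $(A(t),B(t))$ varies arbitrarily in a compact convex semialgebraic set, such as a polytope or a spectral-norm ball. The answer is a rank condition, which is Kalman's when the set is a point. If it holds, the state and the input can be kept below a linear function of time that vanishes at the commanded instant (\textit{triangular stability}), and any deadline can also be met by continuous time-invariant feedback. If it fails, no causal controller guarantees more than a fixed exponential rate, even if it measures the uncertainty. Finite-time, fixed-time, prescribed-time, and triangular stabilizability are therefore one property of these systems. For a single input, the condition says that the system has a strict-feedback form, so this customary hypothesis is necessary. We also identify the bounded disturbances that can be rejected. For nonlinear systems with a H\"older remainder whose Jacobians have a semialgebraic convex hull, the same condition decides whether the state and the input can be given a linear decay locally.
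\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} prescribed-time controller brings the state to zero by a deadline chosen by the user. This asks for more than finite-time stability \cite{bhat}, where the settling time depends on the initial state, and more than fixed-time stability \cite{polyakov}, where it only has some uniform bound. Shakouri and Assadian \cite{source} added a requirement on the transient. Their \textit{triangular stability} keeps the norm of the state below a straight line that reaches zero at the deadline. They achieved it for a chain of integrators with matched uncertainty, and they proposed other classes of systems and more severe disturbances for future study. This leads to a basic question: exactly which uncertainties are compatible with a deadline?

The available designs give sufficient conditions. Song et al. \cite{song} treated matched uncertainty. Krishnamurthy et al. \cite{kkk} and Zhou and Shi \cite{zhou} allowed unmatched terms under structural bounds of strict-feedback type, and non-triangular systems are listed as an open direction in \cite{kk}. Labbadi et al. \cite{labbadi} gave sufficient matrix conditions for switched systems with a measured mode. The limitations proved by Abdel Aal et al. \cite{abdelaal} concern the gain that a deadline requires. In robust control, generalized matching conditions go back to \cite{thorp}, and necessary and sufficient conditions were found by Barmish \cite{barmish} and Wei \cite{wei} for quadratic stabilizability, which involves no deadline. The closest result is due to Picchiotti et al. \cite{picchiotti}. For \emph{discrete-time} switched systems, they characterized deadbeat stabilizability by a recursion of preimages of subspaces, and they proved it equivalent to stabilizability with an arbitrary exponential rate. Their criterion does not carry over to continuous time. For instance, an unknown $a(t)\in[0,1]$ rules out deadbeat control of $x^+=ax+u$, but is harmless in $\dot x=ax+u$.

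In this paper, the question is answered for continuous-time systems whose matrices vary arbitrarily in a compact convex semialgebraic set. The state is measured, the number of inputs is arbitrary, and no structure is assumed. One rank condition characterizes finite-time, fixed-time, prescribed-time, triangular, and arbitrarily fast exponential stabilizability (Theorem \ref{th:1}). We then characterize the rejection of nonvanishing disturbances (Theorem \ref{th:2}) and give a first-order test for nonlinear systems (Theorem \ref{th:3}). With one input, the condition forces the strict-feedback form. With two inputs, it already admits systems whose input directions are uncertain and whose coupling gains may vanish. To our knowledge, no such characterization was available in continuous time.

The proofs draw on known techniques: subspace recursions \cite{wonham}, hysteresis switching \cite{morse}, the addition of an integrator with a desingularizing function \cite{coron}, pointwise least-norm feedback \cite{freeman}, implicit Lyapunov functions \cite{korobov,ilf}, and the time scaling of \cite{song,source}. Here the hysteresis rule is used by the uncertainty against the controller. The Lyapunov construction is carried out semialgebraically in the decay rate, and this is what turns arbitrary rates into a deadline.

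\section{Preliminaries}

This section fixes the notation, defines the controllers and the stability notions, and states the cited results that we use.

\subsection{Notations}

The 2-norm and the maximum norm are $\|\cdot\|$ and $\|\cdot\|_\infty$. The range and the Moore--Penrose inverse of $B$ are $\im B$ and $B^\dagger$. We write $e_j$ for the standard basis vectors, $\otimes$ for the Kronecker product, $\co$ for the convex hull, and $\nabla$ for the gradient with respect to the state. A map $f(\lambda,x)$ is \textit{homogeneous of degree $j$} if $f(\lambda,sx)=s^jf(\lambda,x)$ for $s\geq0$. The letter $C$ denotes a positive constant that may change from line to line. Differential relations along solutions hold almost everywhere.

\subsection{Stability Notions}

We study the system
\begin{equation}\label{eq:sys}
\dot x=A(t)x+B(t)u+d(t),\qquad (A(t),B(t))\in\K,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $x(0)=x_0$. A \textit{realization} is a measurable function $(A(\cdot),B(\cdot))$ with values in $\K$. The disturbance $d$ is zero unless stated otherwise. The model covers every nonlinear system whose vector field lies in $\{Ax+Bu:(A,B)\in\K\}$, since each solution of such a system solves \eqref{eq:sys} for some realization.

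\begin{definition}
A \textit{causal controller} on $[0,T)$, $0<T\leq\infty$, assigns a locally integrable input on $[0,T)$ to every initial state, realization, and disturbance. For each $t$, the input on $[0,t)$ may depend only on $x_0$ and on the realization and the disturbance on $[0,t)$.
\end{definition}

This class contains dynamic, adaptive, and delayed controllers with well-defined solutions. It also contains controllers that measure $(A(t),B(t))$.

\begin{definition}[after \cite{source}]
Let $\tau>0$ and $\Lambda(t/\tau)=\max\{1-t/\tau,0\}$. A closed loop is \textit{globally triangularly stable} at $\tau$ if there is $\sigma$ such that, for every $x_0$ and every realization,
\begin{equation}\label{eq:tri}
\|x(t)\|\leq\sigma\|x_0\|\Lambda(t/\tau),\qquad t\in[0,\tau).
\end{equation}
\end{definition}

Setting $u=0$ for $t\geq\tau$ then keeps the state at zero. We let $\sigma$ depend on $\tau$; see Remark \ref{rem:sigma}.

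\subsection{Semialgebraic Functions and Relaxation}

A set is \textit{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use three facts from \cite[Secs. 2.2, 2.6, 8.8]{bcr}.
\begin{enumerate}
\item[(F1)] A set defined from semialgebraic sets by logical operations and real quantifiers is semialgebraic. Thus compositions, partial derivatives, maxima, and unique minimizers formed from semialgebraic data are semialgebraic.
\item[(F2)] A continuous semialgebraic function on $[1,\infty)$ is bounded in modulus by $C\lambda^N$ for some $C$ and some integer $N\geq1$.
\item[(F3)] (Efroymson) If $f$ and $\varepsilon>0$ are continuous semialgebraic functions on an open semialgebraic set, there is a $C^\infty$ semialgebraic function $\tilde f$ on that set with $|f-\tilde f|<\varepsilon$.
\end{enumerate}
We also use the relaxation theorem \cite[Ch. 2, Sec. 4]{aubin} in the following form.
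\begin{enumerate}
\item[(F4)] Let $F_1,\dots,F_J$ be locally Lipschitz on $[0,\tau)\times\R^n$, and let $\kappa_j(t)\geq0$ be measurable with sum one. On a compact time interval, every solution of $\dot x=\sum_j\kappa_j(t)F_j(t,x)$ is a uniform limit of solutions of $\dot x=F_{j(t)}(t,x)$ with measurable $j(\cdot)$ and the same initial state.
\end{enumerate}

\section{Main Results}

\begin{assumption}\label{ass:1}
The set $\K$ is nonempty, compact, convex, and semialgebraic.
\end{assumption}

Polytopes, ellipsoids, interval matrices, and spectral-norm balls satisfy this assumption. Define the subspaces
\begin{equation}\label{eq:rec}
\Rs_0=\{0\},\quad \Rs_{i+1}=\bigcap_{(A,B)\in\K}\left(\Rs_i+A\Rs_i+\im B\right).
\end{equation}
They increase until two consecutive ones agree and are constant afterwards, so $\Rs_{n+1}=\Rs_n$. We call the equality $\Rs_n=\R^n$ the \textit{rank condition}. If $\K=\{(A,B)\}$, then $\Rs_n=\im[B,AB,\dots,A^{n-1}B]$.

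The results of this section are proved in Section \ref{sec:proof}.

\begin{theorem}\label{th:1}
Under Assumption \ref{ass:1}, the following statements are equivalent. In 2)--5), the property is required for every $x_0$ and every realization.
\begin{enumerate}
\item The rank condition holds.
\item For every $\tau>0$, there are a constant $\sigma$ and a locally Lipschitz feedback $u=\pi(t,x)$ on $[0,\tau)\times\R^n$ such that
\begin{equation}\label{eq:triu}
\|x(t)\|+\|u(t)\|\leq\sigma\|x_0\|\Lambda(t/\tau),\quad t\in[0,\tau).
\end{equation}
\item For every $\tau>0$, there is a time-invariant feedback, continuous on $\R^n$ and $C^1$ away from zero, under which the origin is Lyapunov stable uniformly in the realization and $x(t)=0$ for $t\geq\tau$.
\item Some causal controller on some interval $[0,T)$ makes $x(t)$ tend to zero at a finite time $t_1\leq T$, which may depend on $x_0$ and on the realization.
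\item For every $\gamma>0$, some causal controller on $[0,\infty)$ gives $e^{\gamma t}x(t)\to0$ as $t\to\infty$.
\end{enumerate}
If the rank condition holds, one can take $\sigma\leq C(1+1/\tau)^q$, where $C$ and $q$ depend only on $\K$. If it fails, there are $c,L>0$, depending only on $\K$, such that for every causal controller on $[0,T)$ and every $x_0$, some piecewise constant realization gives
\begin{equation}\label{eq:lower}
\dist(x(t),\Rs_n)\geq ce^{-2Lt}\dist(x_0,\Rs_n),\quad t\in[0,T).
\end{equation}
\end{theorem}

The feedbacks in 2) and 3) use only the set $\K$, whereas \eqref{eq:lower} applies even to controllers that see the realization. Measuring the uncertainty therefore never makes an infeasible deadline feasible.

\begin{corollary}\label{cor:1}
Let $m=1$ and let Assumption \ref{ass:1} hold. The rank condition holds if and only if one linear change of coordinates puts every member of $\K$ in the strict-feedback form
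\begin{equation}\label{eq:sf}
\dot x_i=\sum_{j=1}^{i}a_{ij}x_j+a_{i,i+1}x_{i+1},\quad a_{i,i+1}\neq0,
\end{equation}
where $i=1,\dots,n$ and $x_{n+1}=u$. In particular, given constants $c_{ij}\geq0$, the class
\[
\dot x_i=x_{i+1}+f_i(t,x,u),\qquad |f_i|\leq\sum_{j=1}^{n+1}c_{ij}|x_j|,
\]
can be stabilized in finite time by one controller if and only if $c_{i,i+1}<1$ and $c_{ij}=0$ for all $i$ and all $j\geq i+2$.
\end{corollary}

\begin{corollary}\label{cor:2}
Let $\K=\{(A_0+\Delta,B_0):\|\Delta\|\leq\rho\}$ with $\rank B_0<n$, and put
\[
\rho_*=\min\{\|B_0B_0^\dagger A_0^Tp\|:B_0^Tp=0,\ \|p\|=1\}.
\]
The rank condition holds for $\rho<\rho_*$ and fails for $\rho>\rho_*$. Moreover, $\rho_*>0$ if and only if $\rank[B_0,A_0B_0]=n$.
\end{corollary}

For example, no controller stabilizes a chain of three or more integrators in finite time against all perturbations $\|\Delta(t)\|\leq\rho$, however small $\rho>0$ is.

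Next we allow a nonvanishing disturbance. Let $d(\cdot)$ be measurable with values in a subspace $\D$, and let $\|d(t)\|\leq\phi_0$, where $\phi_0$ is not known to the controller. Denote the orthogonal projection onto $\D$ by $P$.

\begin{theorem}\label{th:2}
Let Assumption \ref{ass:1} hold and fix $\tau>0$.
\begin{enumerate}
\item A causal controller with $\lim_{t\to\tau^-}x(t)=0$ for all initial states, realizations, and bounded disturbances exists if and only if $\Rs_n=\R^n$ and $\D\subseteq\Rs_1$. In that case, there are a locally Lipschitz feedback and a constant $\varsigma$, both independent of $\phi_0$, such that
\begin{equation}\label{eq:iss}
\|x(t)\|\leq\varsigma(\|x_0\|+\phi_0)\Lambda(t/\tau),\quad t\in[0,\tau).
\end{equation}
\item Under these two conditions, a bound $\|u(t)\|\leq\varsigma(\|x_0\|+\phi_0)$ can be achieved together with \eqref{eq:iss} if and only if
\[
\Gamma:=\sup_{(A,B)\in\K}\|B^\dagger P\|<\infty .
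\]
This is the case whenever $B$ has constant rank on $\K$.
\end{enumerate}
\end{theorem}

Finally, consider a nonlinear system
\begin{equation}\label{eq:nl}
\dot x=F(x,u,\theta(t)),
\end{equation}
where $\theta(\cdot)$ is unknown and measurable, with values in a compact metric space $\Theta$.

\begin{assumption}\label{ass:2}
The map $F$ is continuous, and it is locally Lipschitz in $(x,u)$ uniformly in $\theta$. There are continuous $A(\theta)$ and $B(\theta)$ and an exponent $\beta\in(0,1]$ such that, for all $\theta$ and all small $(x,u)$,
\begin{equation}\label{eq:rem}
\|F(x,u,\theta)-A(\theta)x-B(\theta)u\|\leq C(\|x\|+\|u\|)^{1+\beta}.
\end{equation}
The set $\K=\co\{(A(\theta),B(\theta)):\theta\in\Theta\}$ is semialgebraic.
\end{assumption}

\begin{theorem}\label{th:3}
Let Assumption \ref{ass:2} hold and fix $\tau>0$. A locally Lipschitz feedback $\pi(t,x)$ that gives \eqref{eq:triu} for system \eqref{eq:nl}, for all $\theta(\cdot)$ and all $x_0$ in a neighborhood of zero, exists if and only if $\K$ satisfies the rank condition.

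Suppose also that $m=1$, that $F=f(x,\theta)+g(x,\theta)u$ with $f$ and $g$ of class $C^2$ in $x$, and that $B\neq0$ on $\K$. Then the rank condition is already necessary for the local version of \eqref{eq:tri}, with no restriction on the size of the input.
\end{theorem}

Finite-time stabilizability has no such test. The system $\dot x_1=x_2^3$, $\dot x_2=u$ is finite-time stabilizable \cite{hong}, although its linearization is uncontrollable. It is the linear envelope of \cite{source} that lets the Jacobians decide.

\begin{corollary}\label{cor:3}
Consider $\dot x=A_jx+B_ju$ under arbitrary measurable switching among $j=1,\dots,J$, and fix $\tau>0$. Global triangular stability can be achieved by a locally Lipschitz feedback $\pi(t,x)$ if and only if $\co\{(A_j,B_j)\}$ satisfies the rank condition. It can be achieved by locally Lipschitz mode-dependent feedbacks $\pi_j(t,x)$ if and only if $\co\{(A_j,e_j^T\otimes B_j)\}$ satisfies it.
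\end{corollary}

\begin{remark}\label{rem:sigma}
The definition in \cite{source} asks for one $\sigma$ for all $\tau$, while the constant derived there depends on $\tau$. This dependence cannot be avoided if $\Rs_1\neq\R^n$. Indeed, take a constant realization and a unit vector $p$ with $B^Tp=0$, and let $x_0=p$. Integrating $p^T\dot x=p^TAx$ over $[0,\tau)$ gives $1\leq\|A\|\sigma\tau$.
\end{remark}

\begin{remark}
The plant of \cite{source}, with its input gain in a compact positive interval, has the form \eqref{eq:sf} with $\D=\Rs_1$. Theorems \ref{th:1} and \ref{th:2} then give its linear decay with a bounded input. The design in \cite{source} needs no upper bound on the gain, which is not covered by a compact $\K$.
\end{remark}

\begin{remark}
For rational data, the rank condition is decidable by quantifier elimination. It cannot be easy in general. If $A=0$ and $B$ is a square interval matrix, it says that every $B$ is nonsingular, and this is co-NP-hard to decide \cite{poljak}.
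\end{remark}

Two examples show what the condition excludes and what it admits.

\begin{example}
Let $\dot x_1=x_2-\delta u$ and $\dot x_2=u$, with $|\delta(t)|\leq\delta_0$ and $\delta_0>0$. Every frozen system is controllable and is similar to the double integrator. However, $\Rs_1=\{0\}$. Finite-time stabilization is therefore impossible, even if $\delta_0$ is small and $\delta(t)$ is measured.
\end{example}

\begin{example}\label{ex:2}
Let $h$ be even, continuous, and convex on $[-1/2,1/2]$, with $h(0)=0$ and $0<h\leq1$ elsewhere. Consider
\begin{gather*}
\dot x_1=x_2-\delta u_1,\quad \dot x_2=\eta x_3+u_1,\quad \dot x_3=u_2,\\
|\delta(t)|\leq1/2,\qquad h(\delta(t))\leq\eta(t)\leq1 .
\end{gather*}
The direction of $u_1$ is uncertain, as in the previous example, and the gain $\eta$ may vanish. Still, $\Rs_1=\spn\{e_3\}$. The subspace $\spn\{e_3,\eta e_2,e_2-\delta e_1\}$ contains $e_2$ if $\eta>0$, and it equals $\spn\{e_2,e_3\}$ if $\eta=\delta=0$. Hence $\Rs_2=\spn\{e_2,e_3\}$ and $\Rs_3=\R^3$. For $h(\delta)=|\delta|^j$ with an integer $j\geq1$, Theorem \ref{th:1} gives triangular stability at every $\tau$.

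We show in Section \ref{sec:cor} that any causal controller achieving \eqref{eq:tri} has
\begin{equation}\label{eq:peak}
\sigma\geq\frac{e^{-2\tau/\varepsilon}}{\tau\varepsilon h(\varepsilon)}\qquad\text{for all }\varepsilon\in(0,1/2].
\end{equation}
For $h(\delta)=|\delta|^j$ and $\varepsilon=\tau\leq1/2$, this reads $\sigma\geq e^{-2}\tau^{-j-2}$. So the exponent $q$ of Theorem \ref{th:1} cannot be bounded in terms of $n$ and $m$. For $h(\delta)=e^{-1/\delta^2}$, the right side of \eqref{eq:peak} is unbounded as $\varepsilon\to0$, and triangular stability is impossible at every $\tau$. So semialgebraicity cannot be dropped from Assumption \ref{ass:1}.
\end{example}

\section{Proofs of the Main Results}\label{sec:proof}

We first show how the uncertainty defeats every controller when the rank condition fails. Next, under the rank condition, we construct Lyapunov functions for all decay rates. Finally, we schedule the rate to obtain the controllers.

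\subsection{Necessity of the rank condition}\label{sec:nec}

\begin{lemma}\label{lem:adv}
Consider a system with modes $1,\dots,J$. Suppose that it responds causally to every measurable mode signal on $[0,T)$ with a locally absolutely continuous $z:[0,T)\to\R^J$, where $z(0)$ is fixed. Let $L,\omega\geq0$ be such that
\[
|\dot z_i|\leq L\|z\|_\infty+\omega\quad\text{while mode $i$ is active},
\]
and suppose that $\underline z(t):=e^{-2Lt}\|z(0)\|_\infty-\omega t$ is positive on $[0,T)$. Then some piecewise constant mode signal gives $\|z(t)\|_\infty\geq\underline z(t)$ on $[0,T)$.
\end{lemma}

\begin{IEEEproof}
Put $t_0=0$. At time $t_j$, choose an index $i$ with $|z_i(t_j)|=\|z(t_j)\|_\infty$. Keep mode $i$ until the first time $t_{j+1}$ at which $\|z\|_\infty=2|z_i|$, or until $T$ if there is no such time. By causality, later choices do not alter the trajectory already constructed.

Let $r(t)=|z_i(t)|$ for the active index $i$. Between switches, $\|z\|_\infty\leq2r$, so $\dot r\geq-2Lr-\omega$. At a switch, $r$ doubles. Hence
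\[
I(t)=e^{2Lt}r(t)+\omega\int_0^te^{2Ls}\,ds
\]
is nondecreasing, which gives $r(t)\geq\underline z(t)>0$. In particular, $t_{j+1}>t_j$.

Suppose that the switching times increase to some $t_*<T$. Each switch raises $I$ by at least $\underline z(t_*)$, so $r(t_j)\to\infty$. Extend the signal beyond $t_*$ by a constant. The extended signal is measurable, and its response is continuous on $[0,t_*]$, which is a contradiction. The construction therefore covers $[0,T)$.
\end{IEEEproof}

Suppose that $\N=\Rs_n^\perp$ is not $\{0\}$. Since $\Rs_n=\Rs_{n+1}$, taking orthogonal complements in \eqref{eq:rec} shows that $\N$ is spanned by the subspaces
\[
\{p\in\N:\ A^Tp\in\N,\ B^Tp=0\},\qquad (A,B)\in\K .
\]
Hence there are a basis $p_1,\dots,p_J$ of $\N$, pairs $(A_i,B_i)\in\K$, and numbers $M_{ij}$ with
\begin{equation}\label{eq:cert}
B_i^Tp_i=0,\qquad A_i^Tp_i=\sum_{j=1}^JM_{ij}p_j .
\end{equation}
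Put $z_i=p_i^Tx$ and $L=1+\max_i\sum_j|M_{ij}|$, and let mode $i$ be the pair $(A_i,B_i)$. In this mode $\dot z_i=\sum_jM_{ij}z_j$, whatever the input is. If $x_0\notin\Rs_n$, Lemma \ref{lem:adv} applies with $\omega=0$. The quantities $\|z\|_\infty$ and $\dist(x,\Rs_n)$ are equivalent norms on $\R^n/\Rs_n$, so \eqref{eq:lower} follows. For $x_0\in\Rs_n$, it is trivial.

Inequality \eqref{eq:lower} excludes statements 4) and 5) of Theorem \ref{th:1}. The feedbacks in 2) and 3) have unique forward solutions, so they define causal controllers, and each gives both 4) and 5). It remains to prove that 1) implies 2) and 3).

\subsection{Lyapunov functions for all decay rates}

In this subsection, the state and input spaces are arbitrary finite-dimensional Euclidean spaces, and $X$ is the state space.

\begin{definition}\label{def:fam}
A \textit{Lyapunov family} for $\K$ is a pair of semialgebraic maps $V(\lambda,x)$ and $k(\lambda,x)$ on $(0,\infty)\times X$ with the following properties.
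\begin{enumerate}
\item The function $V$ is $C^1$, homogeneous of degree four, and positive for $x\neq0$. The feedback $k$ is homogeneous of degree one and is $C^1$ on $\{x\neq0\}$.
\item For all $\lambda$, $x$, and $(A,B)\in\K$,
\begin{equation}\label{eq:rate}
\nabla V^T(Ax+Bk)\leq-\lambda V .
\end{equation}
\item For some integer $\nu\geq1$ and all $\lambda\geq1$,
\begin{equation}\label{eq:slow}
|\lambda\,\partial_\lambda V|\leq\nu V .
\end{equation}
\end{enumerate}
\end{definition}

By homogeneity, $k$ is locally Lipschitz. Integrate \eqref{eq:slow}, and apply (F1) and (F2) to maxima over the unit sphere. This gives an integer $N\geq1$ such that, for $\lambda\geq1$,
\begin{equation}\label{eq:poly}
\begin{gathered}
C^{-1}\lambda^{-\nu}\|x\|^4\leq V\leq C\lambda^{\nu}\|x\|^4,\\
\|\nabla V\|\leq C\lambda^N\|x\|^3,\quad \|k\|+\|\partial_\lambda k\|\leq C\lambda^N\|x\|.
\end{gathered}
\end{equation}

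The convexity of $\K$ enters through the next lemma.

\begin{lemma}\label{lem:sep}
Let Assumption \ref{ass:1} hold, and suppose that $B^Tp\neq0$ for all $(A,B)\in\K$. Then there is an input vector $\hat u$ with $p^TB\hat u\leq-1$ on $\K$ and $\|\hat u\|=1/\min_\K\|B^Tp\|$.
\end{lemma}

\begin{IEEEproof}
Let $\xi\neq0$ be the least-norm point of the compact convex set $\{B^Tp:(A,B)\in\K\}$. Then $p^TB\xi\geq\|\xi\|^2$ on $\K$. Take $\hat u=-\xi/\|\xi\|^2$.
\end{IEEEproof}

The following lemma turns pointwise choices of the input into a regular feedback.

\begin{lemma}\label{lem:sel}
Let Assumption \ref{ass:1} hold. Let $V$ be semialgebraic and as in item 1) of Definition \ref{def:fam}. Let $\Xi(\lambda,x)$ be continuous, semialgebraic, and homogeneous of degree four. Put
\[
Q(\lambda,x,u)=\max_{(A,B)\in\K}\nabla V^T(Ax+Bu)+\Xi(\lambda,x).
\]
Suppose that for each $\lambda>0$ and $x\neq0$ some $u$ satisfies $Q(\lambda,x,u)\leq-\lambda V$. Then there is a semialgebraic $k$, as in item 1) of Definition \ref{def:fam}, with $Q(\lambda,x,k)\leq-\lambda V/2$. Moreover, $\|k(\lambda,x)\|\leq\|u\|+\|x\|$ for every such $u$.
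\end{lemma}

\begin{IEEEproof}
The function $Q$ is continuous, and it is convex in $u$. For $\|x\|=1$, let $k_0(\lambda,x)$ be the least-norm point of the closed convex set $\{u:Q\leq-3\lambda V/4\}$. It is semialgebraic by (F1).

To see that $k_0$ is continuous, let $\xi_j\to\xi=(\lambda,x)$, and let $u$ be as in the hypothesis at $\xi$. For $s\in(0,1]$, the point $(1-s)k_0(\xi)+su$ is strictly feasible at $\xi$, so it is feasible at $\xi_j$ for large $j$. Thus $\limsup_j\|k_0(\xi_j)\|\leq\|k_0(\xi)\|$. Every limit point of $k_0(\xi_j)$ is feasible at $\xi$, and therefore equals $k_0(\xi)$.

Let $\bar b=\max_\K\|B\|$. Apply (F3) to the components of $k_0(\lambda,x/\|x\|)$ on $\{\lambda>0,\ x\neq0\}$, and restrict the result to $\|x\|=1$. We obtain a smooth semialgebraic $k$ with
\[
\|k-k_0\|\leq\min\left\{1,\frac{\lambda V}{4+4\bar b\|\nabla V\|}\right\}.
\]
Since $Q$ is Lipschitz in $u$ with constant $\bar b\|\nabla V\|$, both conclusions hold for $\|x\|=1$. Extend $k$ by homogeneity, and note that $Q(\lambda,sx,su)=s^4Q(\lambda,x,u)$ for $s>0$.
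\end{IEEEproof}

\begin{lemma}\label{lem:fam}
If $\K$ satisfies Assumption \ref{ass:1} and the rank condition, then it has a Lyapunov family.
\end{lemma}

\begin{IEEEproof}
We use induction on $\dim X$. For $X=\{0\}$, take $V=0$ and $k=0$. Now let $\dim X>0$.

\textit{Step 1: Reduction.} The rank condition implies that $Y:=\Rs_1\neq\{0\}$. Let $Z=Y^\perp$, let $\Pi$ be the orthogonal projection onto $Z$, and write $x=y+z$ with $y\in Y$ and $z\in Z$. Regard
\begin{equation}\label{eq:red}
\dot z=\Pi Az+\Pi(Ay+Bu)
\end{equation}
as a system with state $z$ and input $(y,u)$. Its uncertainty set is a linear image of $\K$, so it satisfies Assumption \ref{ass:1}.

We claim that the subspaces \eqref{eq:rec} of the reduced system are $\tilde\Rs_i=\Pi\Rs_{i+1}$. This is true for $i=0$. If it is true for $i$, then $\Rs_{i+1}=Y\oplus\tilde\Rs_i$, and
\begin{align*}
\tilde\Rs_{i+1}&=\bigcap_\K\big(\tilde\Rs_i+\Pi A\tilde\Rs_i+\Pi AY+\Pi\im B\big)\\
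&=\bigcap_\K\Pi\big(\Rs_{i+1}+A\Rs_{i+1}+\im B\big)=\Pi\Rs_{i+2}.
\end{align*}
The last equality holds because each subspace inside the parentheses contains $Y=\ker\Pi$. Thus \eqref{eq:red} satisfies the rank condition. By induction it has a Lyapunov family $\tilde V(\lambda,z)$, with constant $\tilde\nu$ and feedback $(y,u)=(v(\lambda,z),w(\lambda,z))$.

\textit{Step 2: The new function.} Define the polynomial
\[
D(y,v)=\|y\|^4-4\|v\|^2v^Ty+3\|v\|^4 .
\]
It is the difference between the strictly convex function $\|y\|^4$ and its tangent plane at $v$. Hence $D\geq0$, both $D$ and its full gradient vanish at $y=v$, and $\nabla_yD\neq0$ for $y\neq v$. Young's inequality gives $4\|v\|^3\|y\|\leq\|y\|^4/2+4\|v\|^4$, so
\begin{equation}\label{eq:D}
\|y\|^4\leq2D+2\|v\|^4 .
\end{equation}
Direct differentiation gives
\begin{equation}\label{eq:Dv}
\|\nabla_vD\|\leq12\|v\|^2\|y\|+12\|v\|^3 .
\end{equation}

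Put $a=\|v\|+\lambda\|\partial_\lambda v\|$. By \eqref{eq:poly} for the reduced system, there are $\varepsilon_0>0$ and an integer $\ell\geq1$ such that $\varepsilon(\lambda)=\varepsilon_0\lambda^{-\ell}$ satisfies
\begin{equation}\label{eq:eps}
\varepsilon a^4\leq\tilde V\qquad\text{for }\lambda\geq1 .
\end{equation}
Let
\[
W(\lambda,x)=\tilde V(\lambda,z)+\varepsilon(\lambda)D\big(y,v(\lambda,z)\big).
\]
This function is semialgebraic, homogeneous of degree four, and positive for $x\neq0$. The maps $\|v\|^2v$ and $\|v\|^4$ are $C^1$ for $z\neq0$. They and their first derivatives are $O(\|z\|^2)$ as $z\to0$, locally uniformly in $\lambda$. Hence $W$ is $C^1$ everywhere.

\textit{Step 3: Dependence on $\lambda$.} Let $\lambda\geq1$. By \eqref{eq:D} and \eqref{eq:eps}, we have $\varepsilon\|y\|^4\leq2W$ and $\varepsilon a^4\leq W$. Then \eqref{eq:Dv} yields
\[
\varepsilon\|\nabla_vD\|\,\|\lambda\partial_\lambda v\|\leq12\varepsilon(a^3\|y\|+a^4)\leq27W .
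\]
Therefore
\begin{equation}\label{eq:Wslow}
|\lambda\,\partial_\lambda W|\leq(\tilde\nu+\ell+27)W .
\end{equation}

\textit{Step 4: Decrease.} Fix $\lambda>0$ and $x\neq0$, and put $p=\nabla W$. We find one $u$ such that $p^T(Ax+Bu)\leq-\lambda W$ on $\K$.

If $y\neq v(\lambda,z)$, the component of $p$ in $Y$ is nonzero. Since $Y\subseteq\im B$ for every $B$, we have $B^Tp\neq0$ on $\K$. A large positive multiple of the vector $\hat u$ of Lemma \ref{lem:sep} then suffices, because $\K$ is compact.

If $y=v(\lambda,z)$, then $W=\tilde V$ and $p=\nabla\tilde V\in Z$. With $u=w(\lambda,z)$, the induction hypothesis gives
\[
p^T(Ax+Bu)=\nabla\tilde V^T\Pi(Az+Av+Bw)\leq-\lambda W .
\]

Lemma \ref{lem:sel} with $\Xi=0$ now provides a feedback $\hat k$ for $W$ with rate $\lambda/2$. Put $V(\lambda,x)=W(2\lambda,x)$ and $k(\lambda,x)=\hat k(2\lambda,x)$. Then \eqref{eq:rate} holds, and \eqref{eq:slow} follows from \eqref{eq:Wslow}.
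\end{IEEEproof}

Whenever the rank condition is assumed below, $(V,k)$ is a fixed Lyapunov family with constants $\nu$ and $N$.

\subsection{State and controller boundedness}\label{sec:tv}

We prove statement 2) of Theorem \ref{th:1}. Choose an integer $b\geq N+\nu+1$, and put
\begin{gather*}
\alpha=\frac{1}{8b+2\nu},\qquad \lambda_0=\max\left\{1,\frac{1}{\alpha\tau}\right\},\\
\lambda(t)=\frac{\lambda_0}{\Lambda(t/\tau)},\qquad H(\lambda,x)=\lambda^bV(\lambda,x)^{1/4}.
\end{gather*}
Then $\lambda\geq1$ and $\dot\lambda/\lambda=1/(\tau-t)\leq\alpha\lambda$. Write $H(t)=H(\lambda(t),x(t))$. From \eqref{eq:poly},
\begin{equation}\label{eq:H}
\|x\|+\|k\|\leq C\lambda^{N+\nu-b}H,\quad H(0)\leq C\lambda_0^{b+\nu}\|x_0\|.
\end{equation}
Since $(4b+\nu)\alpha=1/2$, inequality \eqref{eq:slow} gives, along any locally absolutely continuous curve,
\begin{equation}\label{eq:Hdot}
\frac{d}{dt}H^4\leq\lambda^{4b}\left(\nabla V^T\dot x+\frac{\lambda V}{2}\right).
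\end{equation}

Use the feedback
\begin{equation}\label{eq:pi}
\pi(t,x)=k(\lambda(t),x).
\end{equation}
By \eqref{eq:rate} and \eqref{eq:Hdot}, $H$ is nonincreasing. Solutions therefore exist on $[0,\tau)$, and \eqref{eq:H} gives
\[
\|x(t)\|+\|u(t)\|\leq C\lambda_0^{N+2\nu}\|x_0\|\,\Lambda(t/\tau)^{b-N-\nu}.
\]
The last exponent is at least one, and $C$ does not depend on $\tau$. This proves \eqref{eq:triu}, and the bound on $\sigma$ with $q=N+2\nu$.

\subsection{The time-invariant controller}

We prove statement 3) of Theorem \ref{th:1}. In this subsection, let $\mu=4N+2\nu$ and $\lambda_0=\max\{1,8\mu/\tau\}$. For $x\neq0$ and $s\in\R$, define
\[
\Psi(s,x)=\mu s-\ln V(\lambda_0\cosh s,x).
\]
By \eqref{eq:slow}, $\mu/2\leq\partial_s\Psi\leq2\mu$. So $\Psi(\cdot,x)$ has a unique zero $s(x)$, which is $C^1$ for $x\neq0$. The same bounds show that $s(x)$ lies between $(2\mu)^{-1}\ln V(\lambda_0,x)$ and $2\mu^{-1}\ln V(\lambda_0,x)$. Hence $s(x)\to-\infty$ exactly when $x\to0$, and $s(x)\to\infty$ exactly when $\|x\|\to\infty$.

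Take $u=k(\lambda,x)$ with $\lambda=\lambda_0\cosh s(x)$ for $x\neq0$, and $u=0$ for $x=0$. When $s=s(x)\leq0$, we have $V=e^{-\mu|s|}$ and $\lambda\leq\lambda_0e^{|s|}$. Thus \eqref{eq:poly} gives
\[
\|u\|^4\leq C\lambda^{4N+\nu}V\leq C\lambda_0^{4N+\nu}e^{-\nu|s|},
\]
and the feedback is continuous at zero.

Differentiate $\Psi(s(x),x)=0$ along a solution with $x\neq0$. By \eqref{eq:rate},
\[
\dot s=\frac{\nabla V^T\dot x}{V\,\partial_s\Psi}\leq-\frac{\lambda_0}{2\mu}\cosh s .
\]
So $s$ decreases. This proves boundedness and uniform stability, and it shows that no solution leaves the origin. Since $\int_\R ds/\cosh s<4$, every solution reaches the origin before the time $8\mu/\lambda_0\leq\tau$. The proof of Theorem \ref{th:1} is complete.

\subsection{Nonvanishing disturbances}

We prove Theorem \ref{th:2}, beginning with sufficiency. Let $\Rs_n=\R^n$ and $\D\subseteq\Rs_1$, and take $\lambda(t)$ and $H$ from Section \ref{sec:tv}. We apply Lemma \ref{lem:sel} with $\Xi=H\|P\nabla V\|$.

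To check its hypothesis, put $p=\nabla V$. If $Pp=0$, then $u=k$ works. Otherwise $B^Tp\neq0$ on $\K$, because $\D\subseteq\im B$. Then $u=k+H\|Pp\|\hat u$ works, with $\hat u$ from Lemma \ref{lem:sep}. Also, $P=BB^\dagger P$ implies $\|Pp\|\leq\|B^\dagger P\|\,\|B^Tp\|$. So $\|u\|\leq\|k\|+\Gamma H$ in both cases if $\Gamma<\infty$.

Let $k_\D$ be the feedback given by Lemma \ref{lem:sel}, and use $u=k_\D(\lambda(t),x)$. Then
\[
\nabla V^T\dot x\leq-\lambda V/2+(\phi_0-H)\|P\nabla V\| .
\]
By \eqref{eq:Hdot}, $H$ cannot increase while $H\geq\phi_0$. Hence $H(t)\leq\max\{H(0),\phi_0\}$, and \eqref{eq:iss} follows from \eqref{eq:H}. If $\Gamma<\infty$, then
\[
\|k_\D\|\leq\|k\|+\Gamma H+\|x\|\leq(C+\Gamma)H,
\]
which is the required input bound. If $B$ has constant rank, $B^\dagger$ is continuous on the compact set $\K$, so $\Gamma<\infty$.

For necessity, the rank condition follows from \eqref{eq:lower} with $d=0$. Let $x_0=0$ and $\phi_0=1$. In each of the two remaining cases, we find a constant realization $(A,B)$, a unit vector $d_0\in\D$, a vector $p$, and $\gamma>0$ such that the inputs of the controller satisfy
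\begin{equation}\label{eq:dom}
p^Td_0-|p^TBu(t)|\geq2\gamma .
\end{equation}
If $\D\not\subseteq\Rs_1$, choose $B$ and $d_0\notin\im B$, and then $p$ with $B^Tp=0$ and $p^Td_0>0$. If $\D\subseteq\Rs_1$, $\Gamma=\infty$, and $\|u\|\leq\varsigma$, choose $B$ and $d_0$ with $\|B^\dagger d_0\|>\varsigma$, and take $p=(B^\dagger)^TB^\dagger d_0$. Then $B^Tp=B^\dagger d_0$ and $p^Td_0=\|B^\dagger d_0\|^2>\varsigma\|B^Tp\|$.

Put $z=p^Tx$ and $t_j=\tau(1-2^{-j})$. On $[t_j,t_{j+1})$, let $d=d_0$ if $z(t_j)\geq0$, and $d=-d_0$ otherwise. Suppose that $x(t)\to0$ as $t\to\tau$. Then $|p^TAx|\leq\gamma$ near $\tau$, and \eqref{eq:dom} gives, for all large $j$,
\[
|z(t_{j+1})|\geq|z(t_j)|+\gamma(t_{j+1}-t_j).
\]
This contradicts $z(t_j)\to0$, and Theorem \ref{th:2} follows.

\subsection{Nonlinear systems}

We prove Theorem \ref{th:3}. Assume the rank condition, and use \eqref{eq:pi} with $b$ so large that also $\beta(b-\nu)\geq3N+\nu$. By \eqref{eq:H}, $\|x\|+\|u\|\leq CH$, so \eqref{eq:rem} applies when $H$ is small. By \eqref{eq:poly}, the remainder contributes to $\nabla V^T\dot x$ at most
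\[
C\lambda^{3N}\|x\|^{4+\beta}\leq C\lambda^{3N+\nu+\beta(\nu-b)}H^\beta V\leq CH^\beta V .
\]
Hence there is $H_*>0$ such that $\nabla V^T\dot x\leq-\lambda V/2$ whenever $H\leq H_*$. For small $x_0$ we have $H(0)<H_*$. Then $H$ is nonincreasing by \eqref{eq:Hdot}, and \eqref{eq:triu} follows as in Section \ref{sec:tv}.

Conversely, suppose that $\pi$ gives \eqref{eq:triu} locally and that the rank condition fails. Take $p_i$, $(A_i,B_i)$, and $L$ from Section \ref{sec:nec}. Each $(A_i,B_i)$ is a finite convex combination of pairs $(A(\theta),B(\theta))$. Let mode $i$ be the same combination of the closed-loop fields $F(x,\pi(t,x),\theta)$. By (F4) and the continuity of $\pi$, solutions under any measurable signal of these modes inherit \eqref{eq:triu}. In particular, they exist on $[0,\tau)$.

Let $x_0=\varepsilon p_1$ and $z_i=p_i^Tx$. By \eqref{eq:rem} and \eqref{eq:cert}, in mode $i$ we have
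\[
|\dot z_i|\leq L\|z\|_\infty+C\varepsilon^{1+\beta},
\]
while $\|z(0)\|_\infty\geq\varepsilon\|p_1\|^2$. For small $\varepsilon>0$, Lemma \ref{lem:adv} gives a solution that stays away from zero on $[0,\tau)$. This contradicts \eqref{eq:triu}.

For the single-input statement, assume only \eqref{eq:tri} for small $x_0$. The solutions under the same modes inherit this bound. Write mode $i$ as $f_i(x)+g_i(x)u$, where $g_i(0)=B_i\neq0$. The map that sends $(s,\xi)\in\R\times B_i^\perp$ to the time-$s$ flow of $g_i$ from $\xi$ is a local $C^2$ diffeomorphism. In these coordinates, define $\chi_i=p_i^T\xi$. Then $\nabla\chi_i^Tg_i=0$ near zero. Since $p_i^TB_i=0$, we also have $\chi_i(0)=0$ and $\nabla\chi_i(0)=p_i$. Now put $z_i=\chi_i(x)$. In mode $i$, for any input,
\[
\dot z_i=\nabla\chi_i^Tf_i=\sum_jM_{ij}z_j+O(\|x\|^2).
\]
For $x_0=\varepsilon p_1$, the last term is $O(\varepsilon^2)$ and $z_1(0)=\varepsilon\|p_1\|^2+O(\varepsilon^2)$. Lemma \ref{lem:adv} gives the same contradiction.

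\subsection{The corollaries and the overshoot bound}\label{sec:cor}

\textit{Corollary \ref{cor:1}.} Assume the rank condition. We claim that, for $0\leq i\leq n$, the subspace $\Rs_i$ has dimension $i$ and equals $\spn\{B,\dots,A^{i-1}B\}$ for \emph{every} $(A,B)\in\K$. Suppose that this holds for some $i<n$. Then $\Rs_i+A\Rs_i+\im B=\spn\{B,\dots,A^iB\}$ has dimension at most $i+1$. It contains $\Rs_{i+1}$, which is strictly larger than $\Rs_i$. So it equals $\Rs_{i+1}$, and the claim follows by induction.

In coordinates with $\Rs_i=\spn\{e_{n-i+1},\dots,e_n\}$, the claim is exactly \eqref{eq:sf}. Conversely, \eqref{eq:sf} gives these subspaces directly.

For the last statement, let $\K$ consist of the systems with $f_i=\sum_j\delta_{ij}x_j$ and $|\delta_{ij}|\leq c_{ij}$. They belong to the class, and every solution of a system in the class solves \eqref{eq:sys} for some realization in $\K$. The unperturbed chain lies in $\K$. By the claim, if the rank condition holds, then \eqref{eq:sf} holds in the original coordinates. This form is equivalent to the stated conditions on $c_{ij}$.

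\textit{Corollary \ref{cor:2}.} Here $\Rs_1^\perp=\ker B_0^T$. The subspace $\Rs_2^\perp$ is spanned by the $p\in\ker B_0^T$ such that $(A_0+\Delta)^Tp\in\ker B_0^T$ for some $\|\Delta\|\leq\rho$. These are the $p\in\ker B_0^T$ with $\|B_0B_0^\dagger A_0^Tp\|\leq\rho\|p\|$. If $\rho<\rho_*$, only $p=0$ qualifies, so $\Rs_2=\R^n$. If $\rho>\rho_*$, they contain a nonempty open subset of $\ker B_0^T$, so $\Rs_2=\Rs_1\neq\R^n$. Finally, $\rho_*=0$ means that $p^T[B_0,A_0B_0]=0$ for some $p\neq0$.

\textit{Corollary \ref{cor:3}.} In the first statement, sufficiency follows from Theorem \ref{th:1}. Conversely, by (F4), the bound \eqref{eq:tri} extends to all realizations in the convex hull, so \eqref{eq:lower} forces the rank condition. The second statement is the first one for the stacked input $(u_1,\dots,u_J)$, of which mode $j$ uses only $u_j$.

\textit{Inequality \eqref{eq:peak}.} In Example \ref{ex:2}, take $x_0=e_1$ and the two modes $\delta=\pm\varepsilon$, $\eta=h(\varepsilon)$. Put $z_\pm=x_1\pm\varepsilon x_2$. In mode $\pm$, the input cancels:
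\[
\dot z_\pm=x_2\pm\varepsilon h(\varepsilon)x_3,\qquad x_2=\frac{z_+-z_-}{2\varepsilon}.
\]
Under \eqref{eq:tri}, the differential inequality of Lemma \ref{lem:adv} holds with $L=1/\varepsilon$ and $\omega=\varepsilon h(\varepsilon)\sigma$. If $\omega\tau<e^{-2\tau/\varepsilon}$, the lemma gives a solution that stays away from zero on $[0,\tau)$. Hence $\omega\tau\geq e^{-2\tau/\varepsilon}$, which is \eqref{eq:peak}.

\section{Conclusions}

For linear systems with arbitrarily time-varying uncertainty in a compact convex semialgebraic set, one rank condition separates two cases. Either every deadline can be met with a linear decay of the state and the input, or no causal controller guarantees more than a fixed exponential rate. With a single input, the first case is exactly the strict-feedback form. Under Assumption \ref{ass:2}, the same condition decides the local problem for nonlinear systems.

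The results assume exact state measurement, and the controllers come from a recursive construction rather than a closed formula. Future work could address output feedback, uncertainty with a bounded rate of variation, and the question of when the multi-input feedback can be chosen linear in the state.

\end{document}
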